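# Bidirected Network Formation with Bounded Reach: Nearly Tight Bounds on Convergence Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In the network formation model of Celis and Mousavifar, a link works only if its tail pays to speak and its head pays to listen, and agents value connections of length at most $k$. When both costs are positive, random edge dynamics on $n$ agents were known to converge in $O(n^6)$ expected rounds. We show that for every fixed finite $k\ge2$ and all fixed positive costs, the true worst-case exponent is 4. The expected time is always at most $6n^4$, and there is a stable network in which cutting one link starts a cascade that lasts $\Omega(n^4/\log n)$ rounds with high probability. For the same parameters, the exponent is 3 for vertex dynamics and for best-response dynamics that break ties towards fewest changes. For $k=\infty$ we obtain the same exponents when both costs are fixed and exceed 2.

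## 1. Introduction

An equilibrium is a useful prediction for a social network only if agents can reach it, and can settle down again after a disturbance. When a link needs the support of both endpoints, one departure may cause another: an agent drops a contact who no longer leads anywhere useful, and thereby becomes less useful herself. We ask how long this can go on in the bidirected model of Celis and Mousavifar [6], which has three parameters:

1. a *speaking cost* $c_s$, paid by the tail of a link,
2. a *listening cost* $c_\ell$, paid by its head, and
3. a *reach* $k$, the largest distance at which a connection is worth anything.

For $c_s,c_\ell>0$, they prove that edge dynamics converge in $O(n^6)$ expected rounds and that vertex dynamics converge in polynomial time. They leave asynchronous best-response dynamics open. We determine how far their bound can be improved, and treat all three dynamics together. In the table below, the lower bounds are for fixed $k$ and fixed positive costs, and best responses break ties towards fewest changes.

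| Dynamics | Upper bound, any $k$ and positive costs (Theorem 7) | Lower bound, $2\le k<\infty$ (Theorem 8) | Lower bound, $k=\infty$ and $c_s,c_\ell>2$ (Theorem 14) |
|---|---|---|---|
| Edge | $6n^4$ | $\Omega(n^4/\log n)$ | $n^{4-o(1)}$ |
| Vertex | $12n^3$ | $\Omega(n^3/\log n)$ | $n^{3-o(1)}$ |
| Best response | $3n^3$ | $\Omega(n^3/\log n)$ | $n^{3-o(1)}$ |

Each lower bound starts from a Nash equilibrium with a single link cut. Some restriction on the parameters is necessary: if $k=1$, or if $k=\infty$ and both costs lie in $(0,1]$, the worst-case time of edge dynamics is $\Theta(n^2\log n)$ (Proposition 16).

The lower bounds are the main contribution. Nearly $n^2$ links must fail one after another, and each must stay indispensable until its turn, although a dense network offers many alternative routes. For finite $k$ we let the reason for keeping a link change as the cascade proceeds. We construct a trail on $N$ vertices with $\Omega(N^2/\log N)$ edges such that, in every prefix, each edge but the last forms a unique path of length two with some later edge.

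## 2. Preliminaries

Let $V$ be a set of $n$ agents.

**Definition 1 (Links).** For each ordered pair $uv$ of distinct agents, a network may contain a speaking edge $s_{uv}$, owned by $u$, and a listening edge $\ell_{vu}$, owned by $v$. The pair is a *link* if both edges are present, *dangling* if exactly one is, and *dead* if neither is. To *cut* a link is to delete both of its edges.

A set of links also denotes the network in which all other pairs are dead.

### 2.1 The Model

Paths are directed and consist of links. As in [7], the length of a path is its number of links. Let $R^s(u)$ be the set of other agents that $u$ reaches by a path of length at most $k$, and let $R^\ell(u)$ be the set of other agents that reach $u$ by such a path. If $u$ owns $d^s(u)$ speaking edges and $d^\ell(u)$ listening edges, her utility is

$$\big(|R^s(u)|-c_s\,d^s(u)\big)+\big(|R^\ell(u)|-c_\ell\,d^\ell(u)\big).$$

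Given the edges of the other agents, the first term depends only on her speaking edges and the second only on her listening edges. Throughout, $c_s,c_\ell>0$ and

$$p=\lceil c_s\rceil,\qquad q=\lceil c_\ell\rceil,\qquad r=\max(p,q).$$

### 2.2 Dynamics

An edge is *addable* or *removable* if adding or deleting it, respectively, strictly increases its owner's utility.

**Definition 2 (Dynamics).** In each round, one of $M$ *options* is selected independently and uniformly at random.

- In *edge dynamics*, an option is a potential edge, so $M=2n(n-1)$. The edge is added if addable and deleted if removable.
- In *vertex dynamics*, an option specifies an agent, a type (speaking or listening) and an action (add or delete), so $M=4n$. The agent adds all her addable edges of that type, or deletes all her removable ones.
- In *best-response dynamics*, an option is an agent, so $M=n$. She switches to a set of edges that maximizes her utility. Among such sets she picks one that changes the fewest edges.

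In each case, a potential edge has exactly one option that can add it and exactly one that can delete it. Both belong to its owner.

### 2.3 Stability and Convergence

**Definition 3 (Convergence Time).** A network is *stable* if it is a Nash equilibrium. It is a *fixed point* if no option changes it. The *convergence time* is the number of rounds until a fixed point is reached.

The fixed points of edge and vertex dynamics are the networks with no addable or removable edge. Those of best-response dynamics are the stable networks. A stable network is a fixed point of all three dynamics, and we do not use any converse.

### 2.4 Preliminary Observations

**Definition 4 (Values).** Let $H$ be a set of links and $e=uv$ a pair. The *speaking value* $\sigma_H(e)$ is the number of agents that are in $R^s(u)$ under $H+e$ but not under $H-e$. The *listening value* $\lambda_H(e)$ is defined in the same way from $R^\ell(v)$.

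The speaking edge of a link $e$ is removable exactly when $\sigma_H(e)<p$, and its listening edge exactly when $\lambda_H(e)<q$.

The next lemma appears in [6] for edge and vertex dynamics.

**Lemma 5.** *In all three dynamics, a dead pair stays dead, and a dangling pair dies when the deleting option of its edge is selected.*

*Proof.* An edge whose partner is absent has positive cost and lies on no path. Hence it is not addable, it is removable if present, and it belongs to no best response. ∎

**Lemma 6.** *Let $H$ be the set of links of a network, let $u$ be an agent, and let $A$ be the set of pairs $uv$ for which $\ell_{vu}$ is present. Suppose that $K\subseteq A\cap H$ satisfies*

$$\sigma_{H\cup A}(e)\ge p\ \text{ for } e\in K,\qquad \sigma_{(H\setminus A)\cup K}(e)<p\ \text{ for } e\in A\setminus K.$$

*Then, in the next round of any of the three dynamics, $u$ adds no speaking edge and keeps those of $K$. Each of her other speaking edges is removable, and is deleted if its deleting option is selected. The symmetric statement holds for listening edges, with $\lambda$ and $q$.*

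*Proof.* Speaking edges outside $A$ are handled by Lemma 5. If the outgoing links of $u$ are $S\subseteq A$, then $R^s(u)$ is the union, over $uv\in S$, of the agents that $v$ reaches in at most $k-1$ steps while avoiding $u$. Thus $|R^s(u)|$ is submodular in $S$.

It follows that a member of $K$ always has marginal contribution at least $p\ge c_s$. A member of $A\setminus K$ has marginal contribution at most $p-1<c_s$ whenever $K$ is present. This settles edge and vertex dynamics.

If a best response omitted a member of $K$, restoring it would not lower the utility and would reduce the number of changes. So the chosen best response contains $K$, and therefore no other speaking edge. ∎

## 3. Related Work

Jackson and Wolinsky [9] studied networks whose links require consent, and Bala and Goyal [1] studied directed networks formed unilaterally. Improving dynamics can cycle in other network creation games; see Kawald and Lenzner [10]. The closest work is that of Celis and Mousavifar, whose $O(n^6)$ bound [6, Theorem 24] is unchanged in their later version [7, Theorem 15]. Our upper bound sharpens their argument. We know of no earlier lower bound for these dynamics.

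Long chains of forced steps also give lower bounds on the running time of graph bootstrap percolation [5]. Balogh, Kronenberg, Pokrovskiy and Szabó [2] build such chains from Behrend's progression-free sets [4]. Our construction for $k=\infty$ follows this idea, and obtains unique paths from progression-free sets in the manner of Ruzsa and Szemerédi [12]. For finite $k$ we avoid these sets and lose only a logarithm.

Requiring uniqueness only within a prefix is in the spirit of ordered Ruzsa–Szemerédi graphs [3, 11], although we use no result about them. Our use of the 2-adic valuation comes from the standard conflict-free coloring of intervals [8]. The auxiliary graph in Lemma 12 is the product of a de Bruijn graph and a cycle.

## 4. Dynamics

We first prove the upper bound. Finite and infinite reach then need different constructions, given in Sections 4.2 and 4.3. In those sections, implied constants may depend on $k$, $c_s$ and $c_\ell$.

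### 4.1 An Upper Bound for All Parameters

**Theorem 7.** *Let $k$ be arbitrary and $c_s,c_\ell>0$. From a network with $\mu$ pairs that are not dead, each of the three dynamics has expected convergence time at most $3M\mu\le 3Mn^2$.*

*Proof.* Divide the process into trials, each starting at a network that is not a fixed point.

If no pair is dangling, the trial first waits for the network to change, which takes at most $M$ rounds in expectation. By Lemma 5 the change consists of one agent deleting edges of links, so it creates a dangling pair.

Now fix a dangling pair. The deleting option of its present edge and the adding option of its missing edge belong to different agents, and the pair stays dangling until one of them is selected. The trial ends at that selection, after $M/2$ further rounds in expectation. Call the trial successful if the deleting option comes first. This has probability $1/2$ given the past, and it kills the pair.

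At most $\mu$ trials succeed, so the expected number of trials is at most $2\mu$. Each has conditional expected length at most $3M/2$. ∎

### 4.2 The Bounded Setting ($2\le k<\infty$)

**Theorem 8.** *Fix an integer $k\ge2$ and costs $c_s,c_\ell>0$. For all large $n$ there is a stable network on $n$ agents, and a link in it, such that after this link is cut each of the three dynamics has convergence time $\Omega(Mn^2/\log n)$ with probability $1-o(1)$.*

The cascade will consume a trail from its end. A listening edge lingers for a while after its partner is deleted, and the speaker must not want to restore the link during that time. The slack $\Delta$ in the next definition prevents this.

**Definition 9 (Guarded Trail).** Let $e_1,\dots,e_L$ be distinct directed edges, forming no loop or 2-cycle, such that the head of each is the tail of the next. Write $D_t=\{e_i:i\le t\}$, so that $D_t=D_L$ for $t\ge L$. Fix an integer $\Delta\ge1$.

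The edge $e_h=vw$ *guards* $e_i=uv$ *at time* $t$ if

- $i<h\le t$,
- $uw\notin D_L$, and
- $uvw$ is the only path of length two from $u$ to $w$ in $D_{t+\Delta}$.

A vertex $w$ that arises in this way, for some $i$ and $t$, is a *witness* of $u$. The trail is *$\Delta$-guarded* if $e_i$ has a guard at time $t$ whenever $i<t\le L$.

For $F\subseteq D_L$ and $e=uv\in D_L$, let $\rho_F(e)$ count the witnesses $w$ of $u$ such that $uvw$ is a path in $F+e$, and is the only one of length two from $u$ to $w$.

We first derive the theorem from three lemmas, which are stated and proved afterwards.

*Proof of Theorem 8.* Let $m=\lfloor\varepsilon n/\log n\rfloor$ for a small constant $\varepsilon>0$, and let $\Delta=m$. Lemma 11 gives a $\Delta$-guarded trail with $L=\Theta(n^2/\log n)$ edges. Lemma 12 represents its edges by pairs of agents and adds a set $\Pi$ of *permanent* links. For small $\varepsilon$ this uses at most $n$ agents, and the rest are left isolated. For every $F\subseteq D_L$, in $\Pi\cup F$:

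- every link has listening value at least $q$;
- every permanent link, and also $e_L$, has speaking value at least $p$;
- for $i<L$, the pair $e_i$ has speaking value $p-1+\rho_F(e_i)$.

By Lemma 10(a) with $t=L$, every link of $\Pi\cup D_L$ has speaking value at least $p$. This network is therefore stable, by Lemma 6 with $K=A$. Cut $e_L$.

Say that the network is in *stage* $t$ if its links are $\Pi\cup D_t$ and every dangling pair is some $e_j$, with $t<j\le\min(t+\Delta,L-1)$, whose listening edge is present. The process starts in stage $L-1$.

Consider stage $t\ge1$. Lemma 6 applies to every listener with $K=A$. We claim that it also applies to every speaker, with $K$ her outgoing links other than $e_t$.

- The trail edges in $H\cup A$ form a set between $D_t$ and $D_{t+\Delta}$, so the first condition follows from Lemma 10(a).
- The trail edges in $(H\setminus A)\cup K$ form $D_{t-1}$ if she is the tail of $e_t$, and $D_t$ otherwise. The second condition follows from Lemma 10(b), applied with $t$ or $t+1$ respectively.

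Hence the only possible changes in stage $t$ are deletions of dangling listening edges and of the speaking edge of $e_t$. The latter is removable, so the network is not a fixed point. The stage ends exactly when the deleting option of that edge is selected. The network then enters stage $t-1$, unless $e_{t+\Delta}$ is still dangling. We call that event a *failure*.

For $e_j$ to cause the first failure, it must remain dangling through stages $j-1,\dots,j-\Delta$. In each of them, the option that ends the stage must be selected strictly before the option that kills $e_j$. This has conditional probability at most $1/2$. So the probability of any failure is at most $L2^{-\Delta}=o(1)$.

Until a failure occurs or stage 0 is reached, each round ends the current stage with probability $1/M$. Let $T=\lfloor M(L-1)/2\rfloor$. By Chebyshev's inequality, a binomial variable with parameters $T$ and $1/M$ is less than $L-1$ with probability $1-o(1)$. Thus, with probability $1-o(1)$, the network is still in a stage $t\ge1$ after $T$ rounds. ∎

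**Lemma 10.** *A $\Delta$-guarded trail has the following properties.*

*(a) If $i<t\le L$ and $D_t\subseteq F\subseteq D_{t+\Delta}$, then $\rho_F(e_i)\ge1$.*

*(b) If $1\le t\le j\le\min(t+\Delta,L)$, then $\rho_{D_{t-1}}(e_j)=0$.*

*Proof.* For (a), take a guard of $e_i$ at time $t$.

For (b), let $e_j=uv$, let $w$ be a witness of $u$, and suppose that $vw\in D_{t-1}$. There are $e_i=uv'$ and $e_h=v'w$ with $i<h$ such that $uv'w$ is the only path of length two from $u$ to $w$ in $D_{h+\Delta}$. The path $uvw$ is a different one, because its second edge precedes its first on the trail. It lies in $D_j$, so $j>h+\Delta$, and hence $h<t$. Thus $uv'w$ lies in $D_{t-1}$, and $w$ is not counted. ∎

**Lemma 11.** *For every $m\ge2$ there is an $m$-guarded trail with $O(m\log m)$ vertices and $\Theta(m^2\log m)$ edges whose last vertex occurs only once.*

*Proof.* Choose a prime $P$ with $4m<P\le8m$, and let $J=\lfloor\log_2(2m)\rfloor$. Let $\nu(a)$ be the exponent of 2 in the integer $a$. Call the integers in $(m,2m]$ *steps*. Put

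$$Q=\mathbb Z_{2J+1}\times\mathbb Z_3,\qquad \chi(a)=(\nu(a),\,a\bmod 3)\in Q.$$

For each step $a$, include the edges

$$(x,y)\longrightarrow(x+a,\ \chi(a)-y)\qquad\text{for all }(x,y)\in\mathbb Z_P\times Q.$$

The edges of one step form a permutation. Its cycle lengths are multiples of $P$, so it has at most $|Q|$ cycles. Edges of different steps are distinct. A path with steps $z$ and then $g$ leads from $(x,y)$ to

$$\big(x+z+g,\ \ y+\chi(g)-\chi(z)\big).\tag{1}$$

Since $2m<z+g\le4m<P$, its end is neither its start nor an out-neighbor of its start.

List all the cycles in nondecreasing order of step, and choose a base vertex on each. The trail goes once around each cycle, and moves from one base vertex to the next along a path with two new interior vertices. After the last cycle it takes one edge to a new vertex. There are no loops or 2-cycles. There are at most $(P+2m)|Q|$ vertices and $\Theta(mP|Q|)$ edges, as required.

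Let $i<t\le L$ and $e_i=uv$. Suppose first that the path $e_ie_{i+1}$ starts or ends at a new vertex. New vertices have in-degree and out-degree at most one, so $e_{i+1}$ guards $e_i$. This covers the connecting edges and the last edge of every cycle.

Otherwise $e_i$ and $e_{i+1}$ have the same step $z$. Let $\tau\ge z$ be the largest step in $D_t$. Then $D_t$ contains all edges of step less than $\tau$. Every step has more than $m$ edges, so all steps in $D_{t+m}$ are at most $\tau+1$. Define a step $g$ as follows:

- if $\tau\le z+1$, let $g=z$;
- if $\tau\ge z+2$, let $g$ maximize $\nu(g)$ subject to $z<g<\tau$.

Let $vw$ be the edge of step $g$ leaving $v$. In the first case it is $e_{i+1}$. In both cases it comes after $e_i$ and lies in $D_t$. We show that it is a guard.

Consider any path of length two from $u$ to $w$ in $D_{t+m}$. Its middle vertex is not new, because the connecting paths have length three. So it has steps $z',g'\le\tau+1$. Sums of two steps lie in $(2m,4m]$, and differences of their valuations lie in $[-J,J]$. Hence (1) gives

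$$z'+g'=z+g,\qquad \nu(g')-\nu(z')=\nu(g)-\nu(z),\qquad g'-z'\equiv g-z\pmod 3.$$

Write $z'=z+d$ and $g'=g-d$. Then $3\mid d$. Since $g\ge z$, we also have $|d|\le\tau+1-z$. It remains to show that $d=0$.

If $\tau\le z+1$, then $|d|\le2$ and we are done. Otherwise let $j=\nu(g)$. The numbers $g\pm2^j$ are divisible by $2^{j+1}$, so the choice of $g$ gives

$$g-2^j\le z<g<\tau\le g+2^j.$$

In particular $|d|\le2^{j+1}+1$. Moreover $\nu(z)\ne j$, because two integers of valuation $j$ differ by a multiple of $2^{j+1}$. Therefore $\nu(z')\ne\nu(g')$ as well, and

$$\min\{\nu(z'),\nu(g')\}=\nu(z+g)=\min\{\nu(z),\nu(g)\}.$$

An ordered pair of integers is determined by its minimum and its difference, so $\nu(g')=j$. Thus $2^{j+1}\mid d$. Together with $3\mid d$ and $|d|<3\cdot2^{j+1}$, this gives $d=0$. ∎

In the game, an agent values everyone and not only her witnesses. The next lemma gives her permanent routes to almost everything else that a trail edge could offer.

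**Lemma 12.** *Fix $2\le k<\infty$. Consider a guarded trail on $N$ vertices whose last vertex occurs only once. There are $O(N)$ agents, a set $\Pi$ of links, and a representation of the trail edges by distinct pairs outside $\Pi$, such that for every $F\subseteq D_L$ the following hold in $\Pi\cup F$.*

*(a) Every link has listening value at least $r$.*

*(b) Every link of $\Pi$ has speaking value at least $r$.*

*(c) The pair $e_i$ has speaking value $p-1+\rho_F(e_i)$ if $i<L$, and at least $p$ if $i=L$.*

*Proof.* Let $B$ be the digraph on $\mathbb Z_{k+1}\times\{1,\dots,r\}^k$ with edges

$$(i,\,x_1x_2\dots x_k)\to(i+1,\,x_2\dots x_k\,y),\qquad 1\le y\le r.$$

All in-degrees and out-degrees are $r$, and a walk of length at most $k$ is determined by its ends. Fix a *root* in $B$.

**Construction.** For each trail vertex $u$, create a path of length $k-2$ from an agent $u^-$ to an agent $u^+$, called the *spine* of $u$. When $k=2$ it is a single agent. The trail edge $uv$ is represented by the pair $u^+v^-$.

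Attach $|B|+2$ *antennas* to $u^+$. Each is a path from $u^+$ through $k-1$ new agents. The first new agent is its *foot* and the last is its *tip*; these coincide when $k=2$. There is one antenna of type "spine", one of type "foot", and one of type $b$ for each vertex $b$ of $B$.

Spine and antenna agents are *frame agents*. Each frame agent $x$ receives $2r$ copies of $B$ of its own. In $r$ of them, the *out-copies*, there is a link from $x$ to the root. In the other $r$, the *in-copies*, there is a link from the root to $x$.

For each trail vertex $v$, declare the roots of $p-1$ out-copies of $v^-$ to be *exposed*. If $v$ is the last vertex of the trail, expose $p$ roots instead.

Finally, for all distinct trail vertices $u$ and $v$, add the following links from the tips of $u$.

1. The tip of type "spine" links to every spine agent of $v$, except to $v^-$ when $v$ is a witness of $u$.
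2. The tip of type "foot" links to every foot of $v$.
3. The tip of type $b$ links to the copy of $b$ in every out-copy of every spine agent of $v$, unless that agent is exposed.

Let $\Pi$ consist of all the links described, other than the trail pairs. There are $O(1)$ agents per trail vertex. Note that no link leaves an out-copy and no link enters an in-copy.

**Links inside a copy.** No path leaves a copy and returns. By uniqueness of short walks, deleting a link $xy$ inside a copy costs $x$ the $r$ out-neighbors of $y$ in that copy. It also costs $y$ the $r$ in-neighbors of $x$ there. So (a) and (b) hold for these links.

**Part (a).** Suppose the tail of $xy$ is a frame agent. Each in-copy of $x$ contains an agent at distance exactly $k-2$ to its root. These $r$ agents reach $y$ within $k$ steps only through $xy$. The remaining links leave the root of an in-copy, and deleting one cuts off the $r$ in-neighbors of that root.

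**Part (b).** We use the following observation.

(∗) Let $x$ be a spine agent, a tip of type "spine", or the root of an in-copy of a spine agent. A path of length at most $k$ from $x$ can leave a tip of type $b\in B$ only if $x=u^+$ and the tip belongs to $u$.

Indeed, the path must enter that antenna at its foot. Unless $x$ has a link to the foot, reaching the tip already takes $2+(k-2)=k$ steps.

Let $xy\in\Pi$, where $y$ is a frame agent. In each out-copy of $y$, choose an agent at distance exactly $k-2$ from the root. Through $xy$, these $r$ agents are at distance $k$ from $x$. A path to one of them that avoids $xy$ and enters the copy from $y$ has length at least $k+1$. Any other path enters from a tip of type $b\in B$, which requires $y$ to be a spine agent. In that case $x$ is one of the agents listed in (∗) and is not of the form $u^+$, so this path is too long as well.

The remaining links $xy\in\Pi$ go from a frame agent into an out-copy. It suffices to show that $x$ has no other way into that copy within $k$ steps, since she then loses the $r$ out-neighbors of $y$.

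- If $x$ is a tip of type $b\in B$, all her links enter distinct out-copies, and these have no exits.
- Otherwise the copy belongs to $x$. It has other entrances only if $x$ is on the spine of some $u$. They come from tips of type $b\in B$ that belong to trail vertices other than $u$, and (∗) excludes them.

**Part (c).** Let $e_i=uv$. We may assume $e_i\in F$. A path of length at most $k$ that starts with $u^+v^-$ needs $k-1$ steps to reach $v^+$. So it ends at a spine agent of $v$, in an out-copy of such an agent, at a foot of $v$, or at $w^-$ for some $vw\in F$. Here $w\ne u$, since there are no 2-cycles. Also, $v$ is not a witness of $u$, since $uv\in D_L$.

The antennas of $u$ therefore lead to all these ends in $k$ steps, with two kinds of exception: the exposed agents of $v$, and the agents $w^-$ for which $w$ is a witness of $u$.

No exception is reached by a path of length at most $k$ from $u^+$ that starts with a link of $\Pi$. Such a path stays in the antennas of $u$ and the out-copies of its frame agents, or ends at an out-neighbor of one of its tips. A path that starts with another trail pair $u^+v'^-$ reaches no exposed agent of $v$. It can reach $w^-$, for a witness $w$, exactly when $v'w\in F$.

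Thus $u^+$ loses exactly the exposed agents of $v$ and $\rho_F(e_i)$ further agents. ∎

**Remark 13.** Suppose that we had required $e_{i+1}$ to guard $e_i$ at all times. Take three copies of the vertex set, and place a triangle on $u,v,w$ for each path $uvw=e_ie_{i+1}$. Every edge of the resulting graph lies in exactly one triangle. This is the setting of the Ruzsa–Szemerédi problem [12], where the construction from Behrend's sets loses a factor $e^{\Theta(\sqrt{\log N})}$. Letting the guard change is what reduces our loss to $\log N$.

### 4.3 The Unbounded Setting ($k=\infty$)

Antennas rely on paths being cut off at length $k$, so they do not work when $k=\infty$. We instead use a layered network in which speakers and listeners both drive the cascade.

**Theorem 14.** *Let $k=\infty$ and fix $c_s,c_\ell>2$. For all large $n$ there is a stable network on $n$ agents, and a link in it, such that after this link is cut each of the three dynamics has convergence time at least $Mn^2e^{-O(\sqrt{\log n})}$ with probability $1-o(1)$.*

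*Proof.* Apply Lemma 15 below with $m=\lfloor\varepsilon n\rfloor$ for a small constant $\varepsilon>0$, and add isolated agents. The network consisting of $\Pi$ and the whole chain is stable by Lemma 6. Cut one chain link.

We claim that at all times:

- the links are $\Pi\cup F$ for a proper, possibly empty, interval $F$ of the chain; and
- every dangling pair is a chain pair that either lacks its speaking edge and has $\sigma<p$, or lacks its listening edge and has $\lambda<q$.

Suppose this holds now. For any speaker, let $K$ be her outgoing links of speaking value at least $p$. Then $A\setminus K$ consists of chain pairs of speaking value less than $p$. Chain pairs with a common tail are not neighbors, so they do not affect each other's values. Hence Lemma 6 applies, and by symmetry it applies to listeners too. No edge is added, and only the end links of $F$ can be broken. Values of chain pairs do not increase as $F$ shrinks, so the claim persists.

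While $F$ is nonempty, an end link has a removable edge, so the network is not a fixed point. In each round at most four options break a link, and at most two links are broken. Convergence therefore needs at least $(L-1)/2$ rounds that break a link. The number of these among the first $\lfloor M(L-1)/16\rfloor$ rounds is dominated by a binomial variable of mean at most $(L-1)/4$. Chebyshev's inequality completes the proof. ∎

**Lemma 15.** *Let $k=\infty$ and $p,q\ge3$. For every $m\ge2$ there are $O(m)$ agents, a set $\Pi$ of links, and a cyclic sequence of $L\ge m^2e^{-O(\sqrt{\log m})}$ other distinct pairs, called the chain, in which neighbors have different tails and different heads. For every subset $F$ of the chain, the following hold in $\Pi\cup F$.*

*(a) Every link of $\Pi$ has $\sigma\ge p$ and $\lambda\ge q$.*

*(b) The values of a chain pair depend only on which of its two neighbors lie in $F$, and are nondecreasing in $F$.*

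*(c) A chain pair has both $\sigma\ge p$ and $\lambda\ge q$ if and only if both its neighbors lie in $F$.*

*Proof.* A *block* is a directed cycle of $r+1$ agents, whose links belong to $\Pi$. All links to or from a block are attached at one fixed agent in it.

**The chain.** By Behrend's theorem [4], there is a set $S\subseteq\{1,\dots,m\}$ of size at least $me^{-O(\sqrt{\log m})}$ in which $a'+a''=2a$ implies $a'=a''=a$. Choose a prime $P$ with $4m<P\le8m$, and create agents $X=\{x_i\}$ and $Y=\{y_i\}$ indexed by $\mathbb Z_P$.

For $a\in S$, the *middle pairs of color* $a$ are $x_iy_{i+a}$ and $x_iy_{i+a+2m}$, for all $i$. Different colors give different pairs. Ignoring directions, each color forms a Hamiltonian cycle on $X\cup Y$, since $P\nmid 2m$. Concatenate these cycles at $x_0$ to obtain one closed undirected trail. A *turn* consists of two cyclically consecutive pairs of this trail. Each turn receives one further pair.

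- A turn at $x_i$ receives a pair from a block $\alpha$ to $x_i$. Its two ends in $Y$ are called *witnesses* of $\alpha$. If $i\ne0$, both middle pairs have the same color $a$, and we take $\alpha=\alpha_{i-a}$ from a family of blocks indexed by $\mathbb Z_P$. Each turn at $x_0$ gets a new block of its own.
- A turn of color $a$ at $y_j$ receives a pair from $y_j$ to the block $\beta=\beta_{j+a}$, from a second family indexed by $\mathbb Z_P$. Its two ends in $X$ are called *witnesses* of $\beta$.

Insert each new pair between the two middle pairs of its turn. This gives a chain of $L=4P|S|$ distinct pairs. Any two neighbors form a path of length two between a block and one of its witnesses.

We claim that this is the only path of chain pairs between that block and that witness. This is immediate for the blocks at $x_0$. For the other blocks, a second such path would give

$$a'+a''+2m\delta'\equiv 2a+2m\delta\pmod P$$

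with $a,a',a''\in S$ and $\delta,\delta'\in\{0,1\}$. Both sides lie in $[2,4m]$, and $|a'+a''-2a|<2m$. Hence $\delta=\delta'$ and $a'=a''=a$, so the paths coincide.

**The permanent links.** Create blocks $\hat\alpha$, $\hat\beta$, $C_x$ and $C_y$ for all $\alpha$, $\beta$, $x\in X$ and $y\in Y$. Create four more blocks $W,W',Z,Z'$. Put the following in $\Pi$, for all $\alpha,\beta,x,y$.

| Links | Mirror images |
|---|---|
| $\alpha\to\hat\alpha$ | $\hat\beta\to\beta$ |
| $\hat\alpha\to y$, unless $y$ is a witness of $\alpha$ | $x\to\hat\beta$, unless $x$ is a witness of $\beta$ |
| $y\to C_y$ and $Z\to C_y$ | $C_x\to x$ and $C_x\to Z'$ |
| a path from $x$ to $Z$ with $p-3$ new interior agents | a path from $Z'$ to $y$ with $q-3$ new interior agents |
| $\alpha\to W$, $\ W\to Z$ and $W\to\hat\beta$ | $W'\to\beta$, $\ Z'\to W'$ and $\hat\alpha\to W'$ |

There are $O(m)$ agents. If we contract the blocks and regard the paths in the fourth row as single links, every link goes from one of the following layers to the next:

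$$\{\alpha,\,C_x\},\qquad\{x,\,\hat\alpha,\,W,\,Z'\},\qquad\{y,\,\hat\beta,\,Z,\,W'\},\qquad\{\beta,\,C_y\}.$$

In particular, every link is the only path between its ends. We compute the speaking values. The listening values follow by the same argument with all links reversed and the two columns exchanged.

**Values of permanent links.** Deleting a link inside a block costs its tail the other $r$ agents of the block. Deleting a link into a block costs the whole block. Deleting a link on the path from $x$ to $Z$, or the link $C_x\to x$, costs $Z$. Deleting $\hat\alpha\to y$, or a link on the path from $Z'$ to $y$, costs $C_y$, because its tail does not reach $Z$. This proves (a).

**Values of chain pairs.** A pair $y\beta$ always has speaking value $r+1$.

A middle pair $xy$ leads to $y$, to $C_y$, and to the blocks $\beta$ with $y\beta\in F$. The agent $x$ also reaches $C_y$ through $Z$, and reaches $\beta$ through $\hat\beta$ unless she is a witness of $\beta$. By the uniqueness of witness paths, the speaking value is $r+2$ if the neighbor of $xy$ of the form $y\beta$ lies in $F$. Otherwise it is 1.

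Finally, consider a pair $\alpha x$. Through $W$, the block $\alpha$ reaches $Z$, every $\hat\beta$, and the whole last layer. Through $\hat\alpha$, it reaches every agent of $Y$ that is not its witness. So the pair contributes only $x$, the $p-3$ interior agents on the path from $x$ to $Z$, and one witness for each neighbor that lies in $F$. Its speaking value is $p-2$ plus the number of such neighbors.

These values and their mirror images give (b) and (c). ∎

### 4.4 Extremal Parameter Ranges

**Proposition 16.** *Let $c_s,c_\ell>0$. If $k=1$, or if $k=\infty$ and $c_s,c_\ell\le1$, then the worst-case expected convergence time of edge dynamics is $\Theta(n^2\log n)$.*

*Proof.* For the lower bound, start with all speaking edges and no listening edges. Every pair is dangling, so one of its two edges must be selected before convergence. By the coupon collector bound this takes $\Omega(n^2\log n)$ rounds in expectation.

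For the upper bound, divide time into *sweeps*, each ending once every option has been selected during it. A sweep has expected length $O(n^2\log n)$, and we show that three suffice.

If $k=1$, all values equal 1. When both costs are at most 1, no link is ever broken, and one sweep resolves all dangling pairs. Otherwise the first sweep permanently removes all edges whose cost exceeds 1, and the second removes the rest.

Now let $k=\infty$ and $p=q=1$. A link has a removable edge exactly when another path joins its ends. Hence reachability never shrinks, and a broken link is never restored. During the first sweep, every initially dangling pair dies or becomes a link, so no link is created afterwards. A link that survives the second sweep was at some point in it the only path between its ends, and it remains so. The third sweep kills the remaining dangling pairs. ∎

## 5. Discussion & Future Work

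For fixed finite $k\ge2$ and fixed positive costs, the worst-case convergence time of all three dynamics is now known up to a factor $O(\log n)$. We do not know whether this factor is needed. To remove it, it would suffice to construct a $\lceil3\log_2N\rceil$-guarded trail on $N$ vertices with $\Omega(N^2)$ edges whose last vertex occurs once.

For $k=\infty$, the exponent of edge dynamics is 2 when both costs are at most 1, and 4 when both exceed 2. The remaining positive costs are open.

Our upper bound relies on dead pairs staying dead. This fails in the directed setting of [6], where $c_\ell=0$ and all listening edges are present. The conjecture made there, that directed edge dynamics converge quickly for $k=\infty$, is not settled by our results.
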